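# The Exact Bit Cost of Distributed Cooperative Learning with Conflicting Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how many bits $n$ agents must exchange to learn which of $m$ hypotheses best explains their private observations. Toghani and Uribe obtained an exponentially small error probability from compressed beliefs, at a cost linear in the time $t$. We prove that every protocol with a guarantee of this form sends at least $(n-1)\sum_v\log_2\min\{\sqrt t,1/C_v\}-O(1)$ bits, on average over the ways in which the agents can conflict. The sum runs over all hypotheses except one optimum, and $C_v$ is the optimality gap. For every $\epsilon>0$, we attain this bound within $\epsilon\log t+O(1)$ on every instance and every connected network. Thus a $k$-way tie costs $\frac12(n-1)(k-1)\log_2t$ bits, although the answer is a single label. If the error probability may decay like $t^{-\lambda}$, the optimal coefficient is exactly $(n-1)\min\{\lambda,(k-1)/2\}$. Without conflicts, it is zero.

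## I. Introduction

In non-Bayesian learning, agents combine private signals with messages from their neighbors to select a hypothesis [2]–[4]. The hypotheses may *conflict*: the best one for the network need not be the best one for any agent [3]. When there are many hypotheses, communication becomes the bottleneck.

Toghani and Uribe [1] addressed this by applying the compressed gossip scheme of [5] to log-beliefs. Their algorithm allows conflicts, needs no knowledge of the optimality gaps, and reaches confidence $1-\rho$ in a time proportional to $\log(1/\rho)$, for all $\rho$ at once. It transmits in every round, so its cost is linear in time for every fixed compression ratio. Sharper analyses of compressed gossip [6] do not change this. Mitra et al. [7] give event-triggered and quantized rules, but assume a true hypothesis common to all agents. We ask how far the total cost can be reduced by *any* protocol that keeps the guarantee of [1].

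The closest lower bounds we know come from distributed bandits. Karpov and Zhang [8, Theorem 15] show that choosing the best of $m$ alternatives among $n$ heterogeneous agents takes $\Omega(nm)$ bits. That bound does not grow with time or with the inverse gaps. Chen et al. [9] bound the number of communication rounds. Salgia and Zhao [10] obtain order-optimal logarithmic bit counts for linear bandits, where the object to be learned is a real vector. Our output is one of $m$ labels. For a single deadline and a fixed confidence, it can be found with $O_{n,m}(\log\log t)$ bits by randomized comparison of sums [11]. The cost we identify therefore comes from the stronger guarantee.

Our contributions are as follows.

- We prove a lower bound with the exact leading constant, for every vector of gaps. It applies to all randomized interactive protocols, even with binary signals and even if every agent hears every message. On almost every tied instance it holds almost surely.
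- We give a matching protocol on every connected network. The leading term depends neither on the topology nor on the required error exponent.
- We determine the cost for every polynomial order of reliability $\lambda$. On a $k$-way tie, hashing saves bits precisely when $\lambda<(k-1)/2$.

The lower bound uses the rectangle property [12], a chain rule as in information complexity [13], and the known relation between the error and the cost of equality testing [14]. For deterministic protocols, related arguments appear in [15], and in Nisan and Segal's theorem that efficient allocation requires revealing supporting prices [16]. The form of our result, $\frac12\log t$ bits per parameter almost everywhere, recalls Rissanen's theorem [17]. Our protocols combine successive elimination [18], modular summation [19], local stability checks [20], and repeated verification as in anytime coding [21]. To our knowledge, the exact trade-off proved here is new.

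Section II presents the model, the main algorithm, and the results. Section III proves the lower bound, and Section IV proves the upper bounds. Section V concludes. Auxiliary proofs are in the Appendix.

**Notation:** We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the maximum norm. We set $1/0=\infty$ and $x_+=\max\{x,0\}$.

## II. Problem Setup And Main Results

**Social Learning Problem:** There are $n\ge2$ agents on a connected undirected graph, and $m\ge2$ hypotheses $\Theta=\{\theta_1,\dots,\theta_m\}$. In round $t$, agent $i$ observes $s_i^t\sim f_i$ from a finite set. Signals are independent across agents and rounds. Agent $i$ knows its own likelihoods $\ell_i(\cdot|\theta)$. An *instance* is a collection of local models $(f_i,\ell_i)$ satisfying the following condition.

**Assumption 1.** For a known $\alpha\in(0,1/2)$, we have $\ell_i(s|\theta)\ge\alpha$ for all $i,s,\theta$.

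We normalize the objective of [1] as

$$F_i(\theta)=\frac{D_{\rm KL}(f_i\,\|\,\ell_i(\cdot|\theta))}{\ln(1/\alpha)},\qquad F=\frac1n\sum_{i=1}^nF_i .$$

The *gap* of $\theta_v$ is $C_v=F(\theta_v)-\min F\in[0,1]$, and $k$ is the number of minimizers. An instance is *conflict-free* if one hypothesis minimizes every $F_i$. For the analysis, label the hypotheses so that $C_m=0$, and define

$$\Psi_t=\sum_{v<m}\log\min\{\sqrt t,\;1/C_v\}. \tag{1}$$

**Protocols:** In each round, the agents send finitely many bits, one after another. The round, sender, and recipient of the next bit are determined by the earlier bits and by public randomness. Its value may depend on everything the sender knows. We write $B(t)$ for the number of bits sent by the end of round $t$. Unscheduled messages are treated in Remark 1.

Each agent holds a decision $\hat\theta_i^t$. For a belief-based algorithm, this is a hypothesis of largest belief. As advocated in [22], we measure performance by error probabilities:

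$$\rho_t(g)=\sup\ \mathbb P\big(F(\hat\theta_i^t)-\min F\ge g\big),$$

where the supremum is over agents and instances.

**Definition 1.** A protocol is a *Chernoff protocol* if there are $M,c>0$ such that $\rho_t(g)\le Me^{-ctg^2}$ for all $t\ge1$ and $g\in(0,1]$. It has *order* $\lambda\in(0,\infty)$ if instead $\rho_t(g)\le M_t(tg^2)^{-\lambda}$, where $M_t\ge1$ and $M_t=t^{o(1)}$.

A Chernoff protocol has every order, and we assign it $\lambda=\infty$.

The algorithm of [1] with a deterministic compressor has the Chernoff property. Indeed, by [1, Lemma 3], its log-beliefs stay within a constant of the uncompressed ones. The concentration argument for [1, Theorem 2], applied with each gap in place of the smallest one, then gives a constant $G$ such that

$$\rho_t(g)\le m\,e^{-(tg-G)_+^2/(2t)}\le m\,e^{G^2/2}e^{-tg^2/4}.$$

Our proofs do not use this fact.

**Conflict Families:** Fix a base instance with local objectives $F_i^0$. A *conflict family of width* $\eta\in(0,1]$ assigns, measurably, to each agent $i$ and each $a\in[-1,1]^{m-1}$ a local model satisfying Assumption 1 and

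$$F_i^a(\theta_v)-F_i^a(\theta_m)=F_i^0(\theta_v)-F_i^0(\theta_m)+\eta a_v,\qquad v<m.$$

For $b=(b_1,\dots,b_{n-1})$ with each $b_i\in[0,1]^{m-1}$, the *instance* $b$ gives agent $i$ the model with

$$a=b_i-b_{i-1},\qquad b_0=b_n=0. \tag{2}$$

These perturbations sum to zero. All instances $b$ therefore have the same gaps and the same correct answers. They differ only in how the agents disagree.

Such families are plentiful.

- *Generic instances.* Suppose $\ell_i>\alpha$ and $\ell_i(\cdot|\theta_v)\ne f_i$ for all $i,v$. Move $\ell_i(\cdot|\theta_v)$ along the line joining it to $f_i$. The divergence is locally strictly monotone on this line, which gives a family for some $\eta>0$.
- *Binary signals.* Let each $f_i$ be a fair coin. By choosing the likelihoods, each $F_i(\theta_v)$ can be set to any value in an interval $[0,\Phi]$, where $\Phi=\Phi(\alpha)>0$. The base values $F_i^0(\theta_v)=\Phi/3+C_v$ realize every gap vector in $[0,\Phi/3]^{m-1}$, with the common width $\eta=\Phi/3$.
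- *Public likelihoods.* Let $\alpha\le1/(m+1)$, and let $\ell_i(s|\theta_v)=(1+\mathbf 1\{s=v\})/(m+1)$ for $s\in\{1,\dots,m\}$. Varying only the distributions $f_i$ around the uniform one gives a family.

**Main Algorithm:** Define the empirical losses

$$z_i^t(\theta)=-\frac1{t\ln(1/\alpha)}\sum_{\tau\le t}\ln\ell_i(s_i^\tau|\theta)\in[0,1],\qquad z^t=\frac1n\sum_iz_i^t .$$

Their means equal $F_i$ and $F$ up to additive constants that do not depend on $\theta$.

Fix a rooted spanning tree and precisions $1=\delta_0>\delta_1>\cdots$. The agents maintain nested sets of contenders $\Theta=S_0\supseteq S_1\supseteq\cdots$. To *execute level* $l$ in round $t$, they take three steps.

1. Agent $i$ stores $y_i^l=z_i^t$. Let $\theta_\circ$ be the first element of $S_{l-1}$. For $\theta\in S_{l-1}$, the agent computes the integer $U_i^l(\theta)$ nearest to $(y_i^l(\theta)-y_i^l(\theta_\circ))/\delta_l$.
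2. For each $\theta\in S_{l-1}\setminus\{\theta_\circ\}$, the sum $U^l(\theta)=\sum_iU_i^l(\theta)$ is accumulated toward the root modulo $2^{\beta_l}$, where $\beta_l=\lceil\log(15n\,\delta_{l-1}/\delta_l)\rceil$. The root lets $V^l(\theta)$ be a representative of least absolute value, and sets $V^l(\theta_\circ)=0$.
3. The root broadcasts $S_l=\{\theta\in S_{l-1}:V^l(\theta)\le\min V^l+3n\}$.

This costs $(|S_{l-1}|-1)\beta_l+m$ bits per tree edge. Later data may contradict an earlier level, so the algorithm can roll back.

> **Algorithm 1: Successive refinement with rollback**
>
> **Input:** an integer $R\ge2$. Set $\delta_l=2^{-Rl}$, $W=8\lceil\ln(8nmR)\rceil$, and $t_j=W4^{Rj}$.
>
> In round $t_j$, for $j=1,2,\dots$ (epoch $j$):
>
> 1. By polling along the tree, find the least $u\in\{1,\dots,j-1\}$ such that $\max_i\|z_i^{t_j}-z_i^{t_{j-1}}\|\le2^{-u}\delta_{j-u}$. Call it $u_j$. If there is none, set $u_j=j$.
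> 2. Keep levels $1,\dots,j-u_j$, and execute levels $j-u_j+1,\dots,j$.
> 3. Until the next epoch, all agents decide on the first element of $S_j$.
>
> Decisions before round $t_1$ are arbitrary.

We now state the results. In the first theorem, every agent may also know its own $f_i$ and hear every bit.

**Theorem 1 (Lower Bound).** *Fix a conflict family of width $\eta$, and draw $b$ uniformly.*

*(a) Every Chernoff protocol satisfies*
$$\mathbb E B(t)\ge(n-1)\Psi_t-O(1).$$

*(b) Every protocol of order $\lambda$ satisfies*
$$\mathbb E B(t)\ge(n-1)\min\{\Psi_t,\ \lambda\log t\}-o(\log t).$$

*(c) In either case, for Lebesgue-almost every $b$,*
$$\liminf_{t\to\infty}\frac{B(t)}{\log t}\ge(n-1)\min\Big\{\lambda,\frac{k-1}2\Big\}\quad\text{a.s.}$$

*The error terms in (a) and (b) depend on $n,m,\eta$ and the parameters in Definition 1. They do not depend on the gaps.*

**Theorem 2 (Chernoff Protocols).** *Algorithm 1 is a Chernoff protocol with $M=2me^{18W}$ and $c=4^{-R}/8$. On every instance and every connected network,*

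$$\mathbb E B(t)\le(n-1)\Psi_t+O\Big(nm\Big(R+\frac{\log n\,\log t}R\Big)\Big),$$

*where the implied constant is absolute.*

**Theorem 3 (Polynomial Reliability).** *For every $\lambda\in(0,\infty)$ and every connected network, there is a protocol of order $\lambda$ such that, uniformly over instances,*

$$\mathbb E B(t)\le(n-1)\lambda\log t+O_{n,m,\lambda}\big(\sqrt{\log t}\big).$$

Thus both branches of the minimum in Theorem 1(b) are attained. For a fixed instance, $\Psi_t=\frac{k-1}2\log t+O(1)$. Taking $R$ large gives the following.

**Corollary 1 (Cost of a Tie).** *Let $\lambda\in(0,\infty]$. On every connected network, and on almost every instance of a conflict family with $k$ optimal hypotheses, the optimal coefficient of $\log t$ in $\mathbb EB(t)$ is*

$$(n-1)\min\Big\{\lambda,\frac{k-1}2\Big\}.$$

*That is, each protocol of order $\lambda$ pays at least this much almost everywhere. For every $\epsilon>0$, some protocol of order $\lambda$ pays at most $\epsilon$ more on every instance with $k$ optimal hypotheses.*

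The next statement shows that conflicts are the source of this cost.

**Proposition 1 (No Conflicts).** *For every $R\ge2$, there is a protocol that has the Chernoff property over the conflict-free instances and satisfies $\mathbb EB(t)=O(nm\log t/R)$ on them.*

**Interpretation:** The bounds also apply to a unique optimum. Let $C_{\min}$ be the smallest positive gap. The savings discussed in [1] concern small gaps, where learning takes about $t=C_{\min}^{-2}$ rounds and that algorithm sends $\Omega(C_{\min}^{-2})$ bits per link. At this horizon, Theorems 1 and 2 show that the optimal total is

$$(n-1)\sum_{v<m}\log\frac1{C_v}$$

to first order as $C_{\min}\to0$. Each rival hypothesis costs one bit per tree edge for every halving of its gap. Accepting a smaller exponent $c$ changes only the $O(1)$ term of the lower bound.

**Remark 1 (Event Triggering).** Suppose agents may also send unscheduled bits, each charged an additional $O(\log(nt))$ bits to name its link and round. Theorem 1 still holds. Algorithm 1 can then be modified, at $O(1)$ extra expected cost, so that in every round its decision minimizes the centralized loss $z^t$ up to $O(t^{-1/4})$. This gives

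$$\rho_t(g)\le m\exp\big(-\tfrac{nt}{2}\,(g-O(t^{-1/4}))_+^2\big),$$

which has the Hoeffding exponent of a fusion center. The proof is in Appendix F.

## III. Lower Bound Analysis

Suppose two instances with different conflicts produce the same transcript. Give some agents their models from the first instance and the others their models from the second. The transcript is unchanged, but the objective has moved. A reliable protocol must make such coincidences rare, so it must reveal the conflict.

Let $\kappa=\eta/n$. For $u\in[-1,1]^{m-1}$, put $u_m=0$, and define

$$\phi(u)=\max_{v<m}\,(\kappa|u_v|-C_v)_+,\qquad Z_t=\int_{[-1,1]^{m-1}}\rho_t\big(\phi(u)/2\big)\,du ,$$

where $\rho_t(0)=1$. The following lemmas are proved in Appendices A and B.

**Lemma 1 (Opposite perturbations).** *Every hypothesis has gap at least $\phi(u)/2$ under at least one of the two objectives $\theta_v\mapsto C_v\pm\kappa u_v$.*

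**Lemma 2 (Volume).** *For a Chernoff protocol, $\log(1/Z_t)\ge\Psi_t-O(1)$. For a protocol of order $\lambda$, $\log(1/Z_t)\ge\min\{\Psi_t,\lambda\log t\}-o(\log t)$. Both estimates are uniform in the gaps.*

*Proof (Theorem 1).* Fix $t$. Let $\Pi$ consist of the bits sent through round $t$, followed by the decision of agent 1. Its length is $|\Pi|=B(t)+\lceil\log m\rceil$.

Generate all signals from independent uniform variables by inverse distribution functions. Let $\omega$ collect these variables and all public and private randomness. Then $\omega$ is independent of $b$, and $\Pi$ is a function of $\omega$ and the local models. Given $\omega$, two facts hold:

- The possible values of $\Pi$ form a prefix-free set.
- The indicator of $\{\Pi=\pi\}$ is a product of $n$ indicators, each depending on one agent's local model. The $i$-th indicator says that agent $i$, when shown the earlier bits of $\pi$, sends the bits that $\pi$ attributes to it.

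For $1\le i\le n-1$, define

$$\Gamma_i=\frac{\mathbb P(\Pi=\pi\mid\omega,b_1,\dots,b_i)}{\mathbb P(\Pi=\pi\mid\omega,b_1,\dots,b_{i-1})}\bigg|_{\pi=\Pi}.$$

Since $(\omega,b)$ determines $\Pi$, the product telescopes:

$$\prod_{i=1}^{n-1}\Gamma_i=\frac1{\mathbb P(\Pi=\pi\mid\omega)}\bigg|_{\pi=\Pi}. \tag{3}$$

*Step 1: each factor is large.* We claim that for all $K>0$,

$$\mathbb P(\Gamma_i\le K)^2\le2KZ_t. \tag{4}$$

Condition on $\omega$ and $b_1,\dots,b_{i-1}$. The vector $b_i$ enters (2) only through agents $i$ and $i+1$. For $x,y\in[0,1]^{m-1}$, form the *spliced instance* $(x,y)$ by replacing $b_i$ with $x$ for agent $i$ and with $y$ for agent $i+1$. The later vectors $b_{i+1},\dots,b_{n-1}$ remain uniform.

The perturbations now sum to $x-y$. Up to a constant, the spliced objective is therefore

$$\theta_v\mapsto C_v+\kappa(x_v-y_v),$$

whatever the other vectors are.

By the product property, the conditional probability of $\pi$ in the spliced instance has the form $p_\pi(x)q_\pi(y)$. Here $p_\pi$ is the product of the indicators of agents $1,\dots,i$. The factor $q_\pi$ is the product of the remaining indicators, averaged over the later vectors. Note that $p_\pi$ takes only the values $0$ and $1$. Set

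$$P_\pi=\int p_\pi(x)q_\pi(x)\,dx,\qquad h_\pi=\frac{p_\pi q_\pi}{P_\pi},\qquad A_\pi=\{x:h_\pi(x)\le K\},$$

omitting transcripts with $P_\pi=0$. Then $\sum_\pi P_\pi=1$ and $\Gamma_i=h_\Pi(b_i)$. Hence

$$\mathbb P(\Gamma_i\le K)=\mathbb E\sum_\pi P_\pi\int_{A_\pi}h_\pi(x)\,dx.$$

By Jensen's inequality,

$$\mathbb P(\Gamma_i\le K)^2\le\mathbb E\sum_\pi P_\pi\iint_{A_\pi\times A_\pi}h_\pi(x)h_\pi(y)\,dx\,dy. \tag{5}$$

Let $D_\pi$ be the set of $(x,y)$ for which the decision recorded in $\pi$ has gap at least $\phi(x-y)/2$ in the spliced instance. By Lemma 1, at least one of $(x,y)$ and $(y,x)$ lies in $D_\pi$. The integrand in (5) is symmetric, so restricting it to $D_\pi$ loses at most a factor of two.

For $x\in A_\pi$ we have $h_\pi(x)\le Kp_\pi(x)$, because $p_\pi$ is an indicator. Also $P_\pi h_\pi(y)\le q_\pi(y)$. The right side of (5) is thus at most

$$2K\iint\mathbb E\sum_\pi p_\pi(x)q_\pi(y)\,\mathbf 1\{(x,y)\in D_\pi\}\,dx\,dy .$$

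For fixed $(x,y)$, the expectation is at most the error probability at threshold $\phi(x-y)/2$, averaged over admissible instances. It is therefore at most $\rho_t(\phi(x-y)/2)$. The difference of two independent uniform points of the unit cube has density at most one. This proves (4).

*Step 2: from likelihood ratios to bits.* Fix $\varepsilon\in(0,1)$, and take $K=(\varepsilon/n)^2/(2Z_t)$. By (4), all $n-1$ factors in (3) exceed $K$, except with probability $(n-1)\varepsilon/n$.

Given $\omega$, Kraft's inequality shows that the transcripts with $\mathbb P(\Pi=\pi\mid\omega)<2^{-|\pi|}\varepsilon/n$ have total probability at most $\varepsilon/n$. Combining these bounds with (3), we find that with probability at least $1-\varepsilon$,

$$B(t)\ge(n-1)\log\frac1{Z_t}-(2n-1)\log\frac n\varepsilon-(n-1)-\lceil\log m\rceil. \tag{6}$$

*Step 3: conclusion.* Integrating the tail bound (6) gives

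$$\mathbb EB(t)\ge(n-1)\log(1/Z_t)-O(n\log n+\log m).$$

Lemma 2 now yields (a) and (b).

For (c), apply (6) with $t=2^j$ and $\varepsilon=j^{-2}$, for $j\ge2$. By the Borel–Cantelli lemma, it holds for all large $j$, almost surely in $(b,\omega)$. Use Lemma 2, the monotonicity of $B$, and the identity $\Psi_t=\frac{k-1}2\log t+O(1)$. Fubini's theorem gives the statement for almost every $b$. ∎

## IV. Achievability Analysis

Call level $l$ *exact* if $V^l=U^l$. Call it *valid in round* $t$ if $\|y_i^l-z_i^t\|\le\delta_l$ for every $i$. The next lemma is proved in Appendix C.

**Lemma 3 (Refinement).** *Let $l\ge0$, and suppose levels $1,\dots,l$ are exact and valid in round $t$. Then:*

*(a) Every $\theta\in S_l$ satisfies $z^t(\theta)-\min z^t\le6\delta_l$.*

*(b) If level $l+1$ is executed in round $t$, it is exact.*

We also use Hoeffding's inequality in the forms

$$\mathbb P\big(\max_i\|z_i^t-\mathbb Ez_i^t\|\ge x\big)\le2nm\,e^{-2tx^2},\qquad\mathbb P\big(\|z^t-\mathbb Ez^t\|\ge x\big)\le2m\,e^{-2ntx^2}. \tag{7}$$

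In particular,

$$\mathbb P\big(\exists\,v:\ C_v\ge g,\ \ z^t(\theta_v)-\min z^t\le g/2\big)\le2m\,e^{-tg^2/8}. \tag{8}$$

*Proof (Theorem 2).*

*Step 1: all levels remain valid and exact.* If epoch $j$ keeps level $l$, then $l\le j-u_j$. Since the previous epoch, each agent's empirical vector has moved by at most

$$2^{-u_j}\delta_{j-u_j}\le2^{-(j-l)}\delta_l.$$

These bounds sum to at most $\delta_l$ over $j>l$. Every kept level is therefore valid in round $t_j$. By induction and Lemma 3(b), every executed level is exact.

*Step 2: error probability.* Let $t_j\le t<t_{j+1}$ with $j\ge1$. If $g\ge12\delta_j$, then Lemma 3(a) and (8) give $\rho_t(g)\le2me^{-t_jg^2/8}$. If $g<12\delta_j$, then $t_jg^2<144W$. In both cases,

$$\rho_t(g)\le2m\,e^{18W}e^{-t_jg^2/8}\le Me^{-ctg^2}.$$

For $t<t_1$, the last expression exceeds one.

*Step 3: rollbacks are cheap.* Let $1\le u<j$. The event $u_j>u$ requires a movement larger than $2^{-u}\delta_{j-u}\ge2^{u-2}\delta_{j-1}$. Some agent's vector at $t_{j-1}$ or $t_j$ must then deviate from its mean by more than $2^{u-3}\delta_{j-1}$. By (7) and the choice of $W$,

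$$\mathbb P(u_j>u)\le4nm\,e^{-W4^u/32}\le2^{-u}/R .$$

Thus $\mathbb E(u_j-1)\le1/R$. One execution costs $O(m(R+\log n))$ bits per edge, and polling costs at most $2u_j$. Polling and repeated executions therefore cost $O(m\log n)$ expected bits per edge per epoch.

*Step 4: the new level.* Let $N(x)=|\{v<m:C_v\le x\}|$. By (7), we have $\|z^{t_j}-\mathbb Ez^{t_j}\|\le\delta_{j-1}/2$, except with probability at most $1/R$. On this event, Lemma 3(a) shows that every member of $S_{j-1}$ has gap at most $7\delta_{j-1}$. Hence $|S_{j-1}|-1\le N(7\delta_{j-1})$.

Since $\beta_j\le R+\log n+5$, the expected cost of epoch $j$ per edge is at most

$$R\,N(7\delta_{j-1})+O(m\log n).$$

The number $J$ of epochs through round $t$ satisfies $RJ\le\frac12\log t$. Counting the contribution of each hypothesis separately,

$$R\sum_{j\le J}N(7\delta_{j-1})\le\sum_{v<m}\min\Big\{RJ,\ R+\log\frac7{C_v}\Big\}\le\Psi_t+m(R+3).$$

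Summing over the $n-1$ tree edges completes the proof. ∎

For Theorem 3, the root guesses each sum from a few low-order bits and keeps testing all past guesses. We use a standard linear fingerprint, whose proof is included in Appendix D.

**Lemma 4 (Fingerprint).** *Suppose agent $i$ holds an integer vector $U_i$, and the root also holds an integer vector $V$. For every integer $\tau\ge1$, there is a public-coin test using $\tau+\lceil\log n\rceil+1$ bits per tree edge with the following properties. It always accepts if $\sum_iU_i=V$. Otherwise, it accepts with probability at most $2^{1-\tau}$.*

> **Algorithm 2: Refinement with repeated verification**
>
> **Input:** $\lambda>0$. Set $\delta_l=2^{-l^2}$, $W=8\lceil\ln(4nm)\rceil$, $t_j=Wj\,4^{j^2}$, and $\tau_j=2+\lceil2\lambda(2j-1)\rceil$.
>
> To *restart* in epoch $j$ means to execute levels $1,\dots,j$ on the current data and go to step 4. In round $t_j$:
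>
> 1. If $j=1$, or if polling shows that $\max_i\|z_i^{t_j}-z_i^{t_{j-1}}\|>\delta_{j-1}/2$, restart.
> 2. Execute level $j$ with the short modulus $2^{\lceil\log(5n)\rceil}$. Apply Lemma 4, with $\tau=\tau_j$, to the joint claim that levels $1,\dots,j$ are exact.
> 3. If the test rejects, execute level $j$ with the usual modulus and test again. If it rejects again, restart.
> 4. Until the next epoch, all agents decide on the first element of $S_j$.
>
> Every test uses fresh randomness.

*Proof (Theorem 3).* A level $l$ that is kept has drifted by at most $\sum_{j>l}\delta_{j-1}/2\le\delta_l$. So all levels are valid at each epoch. By Lemma 3(b), a restart makes all levels exact.

*Step 1: inexact levels rarely survive.* Suppose level $l$ is inexact at the end of epoch $J$. Then it was created in epoch $l$, and a false claim was accepted in each of the epochs $l,\dots,J$. Each epoch has at most two tests. By Lemma 4 and successive conditioning,

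$$\mathbb P(\text{level }l\text{ is inexact after epoch }J)\le\prod_{j=l}^J2^{2-\tau_j}\le\Big(\frac{\delta_J}{\delta_{l-1}}\Big)^{2\lambda}. \tag{9}$$

*Step 2: error probability.* Let $t_J\le t<t_{J+1}$ and $12\delta_J\le g\le1$. Let $l$ be the least index with $12\delta_l\le g$. Then $1\le l\le J$ and $\delta_{l-1}>g/12$.

The decision belongs to $S_J\subseteq S_l$. If levels $1,\dots,l$ are exact, its empirical gap in round $t_J$ is at most $g/2$, by Lemma 3(a). Equations (8) and (9) give

$$\rho_t(g)\le2m\,e^{-t_Jg^2/8}+J\,(12\delta_J/g)^{2\lambda}.$$

Both $t_J$ and $\delta_J^{-2}$ equal $t^{1-o(1)}$. The right side is therefore at most $t^{o(1)}(tg^2)^{-\lambda}$, uniformly in $g$. If $g<12\delta_J$, then $tg^2\le t^{o(1)}$, and such a bound is trivial. The protocol has order $\lambda$.

*Step 3: cost.* Call epoch $j$ *typical* if $\max_i\|z_i^{t_j}-\mathbb Ez_i^{t_j}\|\le\delta_j/4$. By (7), this fails with probability at most $2^{-j}$.

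Call epoch $j\ge2$ *regular* if epochs $j-1$ and $j$ are typical and all levels are exact when it begins. By (9), it is irregular with probability at most

$$3\cdot2^{-j}+j\,2^{-2\lambda(2j-3)}.$$

Any epoch costs $O_{n,m,\lambda}(j^2)$ bits. The first epoch and the irregular epochs therefore contribute $O_{n,m,\lambda}(1)$ in total expectation.

A regular epoch never restarts. The poll in step 1 succeeds, and an execution with the usual modulus is exact by Lemma 3(b). Moreover, every member of $S_{j-1}$ has gap at most $7\delta_{j-1}$.

Suppose that no gap lies in $(\delta_j,7\delta_{j-1}]$. Then all contenders have gap at most $\delta_j$, so $|U^j(\theta)|\le2n$. The short modulus suffices, and the epoch costs $\tau_j+O(m\log n)$ bits per edge.

Each gap lies in at most two of these intervals. So at most $2m$ regular epochs need a second attempt, and each such attempt among the first $J$ epochs costs $O_{n,m,\lambda}(J)$. The expected total per edge is therefore

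$$\sum_{j\le J}\tau_j+O_{n,m,\lambda}(J)=2\lambda J^2+O_{n,m,\lambda}(J).$$

Since $2J^2\le\log t$, the theorem follows. ∎

## V. Conclusions And Future Work

We found the first-order bit cost of cooperative learning with conflicting hypotheses. A guarantee of the form proved in [1] can be kept with $\Psi_t+\epsilon\log t+O(1)$ bits per spanning-tree edge, in place of a number linear in $t$. No protocol improves the leading term. The agents must reveal how they disagree, even though that disagreement has no effect on the answer. If only polynomial reliability is required, hashing can replace this disclosure, and the threshold at which it helps is exact.

Our results concern fixed $n$ and $m$. The lower-order terms grow with both, and we have not optimized them. It remains open to determine the cost for a prescribed pair $(M,c)$ beyond these bounds. Our protocols also use a spanning tree, and it would be useful to know whether a gossip rule can attain the same constant.

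## Appendix

### A. Proof of Lemma 1

Let $G_+$ and $G_-$ be the gaps of a hypothesis $\theta_w$ under the two objectives. Compare $\theta_w$ with $\theta_v$ under the first objective, and with $\theta_m$ under the second. This gives

$$G_++G_-\ge(C_w+\kappa u_w-C_v-\kappa u_v)+(C_w-\kappa u_w)\ge-\kappa u_v-C_v.$$

Exchanging the two objectives gives $G_++G_-\ge\kappa u_v-C_v$. Both gaps are nonnegative, so $G_++G_-\ge\phi(u)$. ∎

### B. Proof of Lemma 2

Put $Q(g)=\prod_{v<m}(C_v+g)$ and $g_l=2^l/\sqrt t$. The set $\{\phi\le g\}$ has volume at most $(2/\kappa)^{m-1}Q(g)$. Also $\phi\le1$ and $Q(g_0)\le2^{m-1}2^{-\Psi_t}$.

Split the integral into $\{\phi\le g_0\}$ and the shells $\{g_l<\phi\le2g_l\}$. Since $\rho_t$ is nonincreasing,

$$Z_t\le\Big(\frac2\kappa\Big)^{m-1}\Big[Q(g_0)+\sum_{l\ge0:\ g_l<1}\rho_t(g_l/2)\,Q(2g_l)\Big]. \tag{10}$$

For a Chernoff protocol, use $Q(2g_l)\le2^{(l+1)(m-1)}Q(g_0)$. Then

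$$Z_t\le\Big(\frac4\kappa\Big)^{m-1}2^{-\Psi_t}\Big[1+M\sum_{l\ge0}e^{-c4^{l-1}}2^{(l+1)(m-1)}\Big].$$

The series converges and depends on neither $t$ nor the gaps.

For a protocol of order $\lambda$, each summand in (10) is at most $M_t4^\lambda2^{m-1}H(g_l)$, where $H(g)=(tg^2)^{-\lambda}Q(g)$. The function $\ln H$ is convex in $\ln g$. On $[g_0,1]$, the function $H$ therefore attains its maximum at an endpoint, so

$$H(g)\le2^{m-1}\max\{2^{-\Psi_t},t^{-\lambda}\}.$$

The bracket in (10) has at most $2+\log t$ terms. Hence

$$Z_t\le M_t\,4^\lambda(2+\log t)\Big(\frac8\kappa\Big)^{m-1}2^{-\min\{\Psi_t,\,\lambda\log t\}}.\qquad∎$$

### C. Proof of Lemma 3

For $l=0$, part (a) follows from $z^t\in[0,1]^m$. For $l\ge1$, validity and rounding give, for $\theta,\theta'\in S_{l-1}$,

$$\Big|\frac{\delta_l}n\big(U^l(\theta)-U^l(\theta')\big)-\big(z^t(\theta)-z^t(\theta')\big)\Big|\le2\delta_l+\delta_l. \tag{11}$$

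The same holds at every earlier level.

Let $\bar\theta$ minimize $z^t$. If $\bar\theta\in S_{l-1}$, then (11) gives $U^l(\bar\theta)\le\min U^l+3n$, so $\bar\theta\in S_l$. By induction, $\bar\theta$ belongs to $S_0,\dots,S_l$. Every $\theta\in S_l$ satisfies $U^l(\theta)-U^l(\bar\theta)\le3n$. Applying (11) again proves (a).

By (a), an execution of level $l+1$ in round $t$ has

$$|U^{l+1}(\theta)|\le6n\,\delta_l/\delta_{l+1}+n/2<2^{\beta_{l+1}-1}.$$

The residue thus determines the sum, which proves (b). ∎

### D. Proof of Lemma 4

The root subtracts $V$ from its own vector. Let $N=n2^\tau$, and let $\xi$ be a public vector with independent uniform entries in $[0,1)$. The agents accumulate $T=\sum_i\lfloor N\langle\xi,U_i\rangle\rfloor$ modulo $N$. The root accepts if $T$ is congruent to one of $0,-1,\dots,-(n-1)$, and broadcasts its verdict.

Let $X=N\langle\xi,\sum_iU_i\rangle$, computed after the subtraction. Then $T\in(X-n,X]$. If the claim is true, $X=0$ and the test accepts. Otherwise, $X$ is uniform modulo $N$. Acceptance then confines $X$ to an arc of length at most $2n$, which has probability at most $2^{1-\tau}$. ∎

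### E. Proof of Proposition 1

Use the parameters of Algorithm 1. In round $t_j$, for $u=0,1,\dots$, the agents intersect the sets

$$\{\theta:z_i^{t_j}(\theta)\le\min z_i^{t_j}+2^u\delta_j\}$$

along the tree. They stop at the first nonempty intersection and decide on its first element. Each trial costs $O(m)$ bits per edge.

Let $E=\max_i\|z_i^{t_j}-\mathbb Ez_i^{t_j}\|$. A common minimizer of the $F_i$ belongs to all these sets once $2^u\delta_j\ge2E$. By (7), the expected number of trials is $O(1)$. There are at most $\log t/(2R)$ epochs through round $t$, which gives the cost bound.

The final tolerance is at most $\max\{\delta_j,4E\}$. The decision is therefore within $\delta_j+6E$ of optimal for every $F_i$, and hence for $F$. For $g\ge2\delta_j$, equation (7) bounds the error probability by $2nm\,e^{-t_jg^2/72}$. For smaller $g$, we have $t_jg^2<4W$. The Chernoff property follows as in Step 2 of the proof of Theorem 2. ∎

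### F. Proof of Remark 1

For the lower bound, encode a transcript by first listing its unscheduled bits with their self-delimiting labels. Follow this list with an end marker and the scheduled bits. The encoding is prefix-free, and its length is at most $B(t)+O(1)$. Whether an agent sends exactly the listed bits is still a condition on its own local model, given $\omega$ and the transcript. Both facts used in the proof of Theorem 1 therefore remain true.

For the upper bound, run Algorithm 1 unchanged. In each round $t_j<t<t_{j+1}$ with $j\ge1$, agent $i$ raises an alarm if $\|z_i^t-z_i^{t_j}\|>t^{-1/4}$. An alarm is forwarded along the tree. The agents then compute $z^t$ to accuracy $t^{-1/2}$ and use a minimizer of this approximation as their decision for that round. This costs $O(nm\log(nt))$ bits, including labels.

By (7), an alarm in round $t$ has probability at most $4nm\,e^{-4^{-R}\sqrt t/2}$. The total expected extra cost is therefore finite. Both possible decisions obey a Chernoff bound, so the modified protocol does too.

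Without an alarm, the decision minimizes $z^t$ within $6\delta_j+2t^{-1/4}$. With an alarm, it does so within $2t^{-1/2}$. Both quantities are $O(t^{-1/4})$. Finally, $z^t(\theta_v)-z^t(\theta_m)$ is an average of $nt$ independent variables in $[-1,1]$, and its mean is $C_v$. Hoeffding's inequality and a union bound over $v$ give the stated estimate. ∎
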